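# A Short Completeness Proof of PULL for Connected Unlabeled Multi-Agent Pathfinding

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Connected Unlabeled Multi-Agent Pathfinding* (CUMAPF), $n$ interchangeable agents travel between two connected vertex sets $S$ and $T$ of a connected graph $G$, and the occupied set must stay connected. Suzuki and Okumura proved that their algorithm PULL is complete for this problem, with makespan at most $\mathrm{diam}(G)+n-1$. We give a shorter proof for the same algorithm and the same bound. It rests on one potential that is monotone under inclusion. The only graph fact it needs is that a nonempty proper subset of a connected set has a neighbor in that set. Independently of PULL, we also obtain the makespan bound by writing a plan down explicitly, as a window sliding along a fixed sequence of vertices.

## 1 Introduction

A robot swarm often has to change its position or shape without falling apart. CUMAPF models this task on a graph: identical agents move in parallel, avoid collisions, and occupy a connected set after every step.

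Minimizing the makespan is NP-hard (Fekete et al. 2023), so it is natural to ask for a fast rule that always reaches the target. The algorithm PULL of Suzuki and Okumura (2026a) is such a rule. It computes each configuration from the previous one by shifting agents along several paths. Their main theorem states that PULL is complete. Its proof takes four lemmas, which Table 1 sets against the arguments used here.

| To be shown | Suzuki and Okumura (2026a) | This work |
|---|---|---|
| No conflict occurs | Lemma 1: separate contradiction arguments for vertex and swap conflicts | Every move enters an empty vertex |
| The first pull succeeds | Lemma 2: two non-cut vertices in one case, a farthest-vertex contradiction in the other | Grow a set $K$ to $n$ vertices and take the vertex left over |
| The target is reached | Lemmas 3 and 4: two phases, two measures, and a second induction over the calls | $\varphi(Q^{\mathrm{to}})\ge\varphi(K)>\varphi(Q^{\mathrm{from}})$ |

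*Table 1: The two completeness proofs.*

**Contribution.** Section 4 proves from scratch that PULL solves every instance with connected $G$, $S$ and $T$ within $\mathrm{dist}(S,T)+n-1$ steps. With a count of the running time, this recovers Theorem 5, Propositions 6 and 7, and Corollary 8 of Suzuki and Okumura (2026a). The insight that the first pull of each step secures progress is theirs. Our contribution is the shorter route from it to the theorem.

Section 5, which Section 4 does not use, gives an explicit plan with the same makespan bound. That proof needs no cut vertices, no components of an intersection, and no progress measure.

## 2 Preliminaries

**Notation.** Throughout, $G=(V,E)$ is a finite connected simple graph of maximum degree $\Delta$. A set $X\subseteq V$ is *connected* if the induced subgraph $G[X]$ is connected. We write $N(X)$ for the set of vertices outside $X$ with a neighbor in $X$, and $\mathrm{dist}(X,Y)$ for the length of a shortest path in $G$ from $X$ to $Y$. For a connected set $X$ with $|X|\ge2$, let $\mathrm{Cut}(X)$ consist of those $v\in X$ for which $X\setminus\{v\}$ is not connected. We use connectivity in the following form:

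$$\text{if $Y$ is connected and } \emptyset\ne X\subsetneq Y, \text{ then } N(X)\cap Y\neq\emptyset. \tag{$*$}$$

**Problem Definition.** A *configuration* $Q$ places the agents $1,\dots,n$ on distinct vertices $Q[1],\dots,Q[n]$, so there is no *vertex conflict*. We also write $Q$ for the occupied set, and $Q(R)$ for the vertices held by a set $R$ of agents. A pair of configurations is a *step* if every agent stays or crosses one edge, and no two agents exchange their vertices (no *swap conflict*).

An instance consists of $G$ and two sets $S,T$ of $n\ge1$ vertices. A *valid plan* of *makespan* $k$ is a sequence $Q_0,\dots,Q_k$ of connected configurations whose consecutive pairs are steps, with $Q_0=S$ and $Q_k=T$ as sets. No valid plan exists unless $S$ and $T$ are connected, so we assume that they are. An algorithm is *complete* if it finds a valid plan whenever there is one. We put $d=\mathrm{dist}(S,T)\le\mathrm{diam}(G)$.

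## 3 Related Work

**Unlabeled MAPF and pebble motion.** Without the connectivity requirement, network flows give makespan-optimal plans in polynomial time (Yu and LaValle 2013). In pebble motion (Kornhauser, Miller, and Spirakis 1984), one agent at a time moves to an empty neighbor. Our Lemma 1 uses the standard device of reading a parallel step as a sequence of such moves.

**Reconfiguration of connected sets.** Elbassioni (2015, Lemma 1) shows that two connected sets of equal size in a connected graph are linked by single-vertex exchanges that preserve connectivity. He first reduces the distance to the target and then enlarges a component of the intersection. The vertex to delete is a leaf of a spanning tree, found in the second phase after a contraction. Atilano, Bejos, and Rubio-Montiel (2020, Theorem 16) argue similarly for robot swarms. These proofs choose their own exchanges, so they do not cover the further pulls that PULL makes within a step. They are the closest precedents for Section 5.

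**CUMAPF.** Fekete et al. (2023) study the problem on grids, and Suzuki and Okumura (2026b) prove hardness under looser proximity constraints. The only earlier completeness proof for PULL that we know of is the original one. Both terms of our potential appear there as separate progress measures, as they essentially do in Elbassioni's proof. The bound $d+n-1$ is also implicit there.

## 4 Completeness of PULL

### 4.1 Concept

For a nonempty set $X\subseteq V$, let $p(X)$ be the size of a largest connected subset of $X\cap T$, with $p(X)=0$ if $X\cap T=\emptyset$. Define

$$\varphi(X)=p(X)-\mathrm{dist}(X,T).$$

Exactly one of the two terms is nonzero, so $\varphi(X)$ is a nonzero integer, and it is at most $n$. Enlarging $X$ can neither decrease $p$ nor increase the distance. Hence

$$X\subseteq Y\ \Longrightarrow\ \varphi(X)\le\varphi(Y).$$

To prove progress, it therefore suffices to find one set $K$ that ends up occupied and has a larger potential than the input. The positions of the other agents do not matter.

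### 4.2 Algorithm

Algorithm 1 restates PULL. It is applied repeatedly, starting from $S$, until the occupied set is $T$. Agents in $R$ are called *reserved*, and all ties are broken arbitrarily.

**Algorithm 1: PULL** (Suzuki and Okumura 2026a)

```
Input: configuration Qfrom, target T
 1  Qto ← Qfrom;  R ← ∅
 2  for each component P of G[Qfrom ∩ T], largest first:
 3      for each t ∈ N(P) ∩ T:  if t ∉ Qto then Pull(t, P)
 4      add to R every agent i with Qto[i] = Qfrom[i] ∈ P
 5  for each t ∈ N(Qfrom), nearest to T first:
 6      if t ∉ Qto then Pull(t, ∅)
 7  return Qto

procedure Pull(t, P)
 8  F ← vertices reached by BFS from t in G[(Qto ∪ {t}) \ Qto(R)]
 9  C ← F \ (Cut(Qto ∪ {t}) ∪ P ∪ {t});  if C = ∅ then return
10  c ← a vertex of C farthest from T
11  let c = v_0, v_1, ..., v_m = t be the path in the BFS tree
12  for j = 0, ..., m−1, with i the agent such that Qfrom[i] = v_j:
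13      Qto[i] ← v_{j+1};  add i to R
```

A call *succeeds* if $C\neq\emptyset$. The original pseudocode leaves implicit that the agents in our line 4 stand on $P$. Its worked example and its proof both use this reading.

### 4.3 Theoretical Analysis

In both lemmas, $Q^{\mathrm{from}}$ is a connected configuration. The first lemma shows that the output is legal.

**Lemma 1.** *The output $Q^{\mathrm{to}}$ is a connected configuration, and $(Q^{\mathrm{from}},Q^{\mathrm{to}})$ is a step. No agent moves after it has been reserved, and a successful call vacates only $c$.*

*Proof.* An agent is reserved when it moves, so the unreserved agents still stand where $Q^{\mathrm{from}}$ put them. The vertices $v_0,\dots,v_{m-1}$ lie in $Q^{\mathrm{to}}\setminus Q^{\mathrm{to}}(R)$. Hence line 12 selects the agents now standing on them, and none of these is reserved. In particular, no agent moves twice.

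The assignments in line 13 concern different agents, so we may perform them in the order $j=m-1,\dots,0$. Since $t$ is empty, every move then crosses an edge into an empty vertex. Thus two agents never share a vertex. Nor can two agents swap, because the first of them to move would enter an occupied vertex.

Finally, a successful call adds $t$ to the occupied set and deletes $c$. This preserves connectivity, since $t$ is adjacent to $v_{m-1}$ and $c\notin\mathrm{Cut}(Q^{\mathrm{to}}\cup\{t\})$. ∎

The second lemma shows that the output is better than the input.

**Lemma 2.** *If $Q^{\mathrm{from}}\ne T$, then $\varphi(Q^{\mathrm{to}})>\varphi(Q^{\mathrm{from}})$.*

*Proof.* Write $Q=Q^{\mathrm{from}}$. Let $\mathrm{Pull}(t,P)$ be the first call, and put $K=P\cup\{t\}$. This call exists, and $K$ is a connected set of at most $n$ vertices with $\varphi(K)>\varphi(Q)$:

- If $Q$ meets $T$, a largest component $P$ of $G[Q\cap T]$ has a neighbor in $T$ by $(*)$. Every such neighbor is empty, as $P$ is a component. So the first call is in line 3, and $K$ is a connected subset of $T$ of size $p(Q)+1$.
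- Otherwise, $N(Q)$ contains the second vertex of a shortest path from $Q$ to $T$. So the first call is in line 6, and $K=\{t\}$ is closer to $T$ than $Q$ is.

The set $Q\cup\{t\}$ is connected and has $n+1$ vertices. Using $(*)$, grow $K$ inside it, one neighbor at a time, to a connected set of $n$ vertices. The vertex left over lies neither in $K$ nor in $\mathrm{Cut}(Q\cup\{t\})$. At the first call $R=\emptyset$, so $F=Q\cup\{t\}$ and this vertex belongs to $C$. The call therefore succeeds and puts a reserved agent on $t$.

If $P\neq\emptyset$, then until line 4 is first executed, every call has second argument $P$ and so vacates no vertex of $P$. After that line, every agent on $P$ is reserved, whether or not it has moved. Reserved agents stay in place, so the output contains $K$. Hence

$$\varphi(Q^{\mathrm{to}})\ \ge\ \varphi(K)\ >\ \varphi(Q). \qquad ∎$$

**Theorem 3.** *PULL is complete for CUMAPF. For every connected graph $G$, all connected $n$-vertex sets $S,T$, and any tie-breaking, it produces a valid plan of makespan at most $d+n-1\le\mathrm{diam}(G)+n-1$.*

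*Proof.* By Lemma 1, every iteration is a step to a connected configuration. By Lemma 2, $\varphi$ strictly increases until $T$ is reached. Since $\varphi(S)\ge-d$, its values are nonzero integers between $-d$ and $n$. There are $d+n$ such integers, so $T$ is reached within $d+n-1$ steps. ∎

The running time follows from the same count as in the original paper.

**Proposition 4.** *After $O(|V|+|E|)$ preprocessing, one iteration of PULL takes $O(\Delta^2n^2)$ time. The whole plan takes $O(|V|\Delta^2n^2)$ time.*

*Proof.* One BFS precomputes all distances to $T$. Lines 3 and 6 each make at most $\Delta n$ calls. A call performs a BFS and finds the cut vertices (Hopcroft and Tarjan 1973), both in linear time, on at most $n+1$ vertices of degree at most $\Delta$. It thus costs $O(\Delta n)$. Finding the components and sorting the two lists, each with at most $\Delta n$ entries, costs $O(\Delta^2n^2)$. By Theorem 3, there are fewer than $2|V|$ iterations. ∎

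**Tightness.** Suzuki and Okumura (2026a, Figure 6(a)) give instances whose optimal makespan is $\mathrm{diam}(G)+n-1$. The bound in Theorem 3 is therefore attained.

## 5 Explicit Approach: Sliding Window

If one only wants some plan within the bound, its occupied sets can be listed in advance.

### 5.1 Construction

Take a shortest path $x_0,\dots,x_d$ from $S$ to $T$. It is a single vertex if the two sets meet. Order $S$ as $s_1=x_0,s_2,\dots,s_n$ and $T$ as $y_1=x_d,y_2,\dots,y_n$ so that every prefix is connected, for example by BFS in $G[S]$ and $G[T]$. Form the sequence

$$w_1,\dots,w_{2n+d-1}\ =\ s_n,\dots,s_2,\ \ x_0,\dots,x_d,\ \ y_2,\dots,y_n .$$

For $0\le k\le d+n-1$, let $W_k$ consist of the first $n$ *distinct* vertices met when reading backwards from $w_{n+k}$. The first $n$ terms list $S$ and the last $n$ terms list $T$. So every $W_k$ is defined, $W_0=S$, and $W_{d+n-1}=T$.

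The definition of $W_k$ is the least-recently-used rule from paging (see Sleator and Tarjan 1985). Because it skips repetitions, overlapping $S$ and $T$ need no separate treatment.

### 5.2 Theoretical Analysis

**Proposition 5.** *For connected $G$, $S$ and $T$, the sets $W_0,\dots,W_{d+n-1}$ are the occupied sets of a valid plan.*

*Proof.* A block of at least $n$ consecutive terms meets the middle part $x_0,\dots,x_d$, because each outer part has only $n-1$ terms. Its vertices thus form a subpath, possibly with a prefix of $S$ attached at $x_0$ and a prefix of $T$ attached at $x_d$. Such a set is connected. In particular, every $W_k$ is connected, and so is $U=W_k\cup\{t\}$, where $k<d+n-1$ and $t=w_{n+k+1}$.

By definition, $W_{k+1}\subseteq U$. If $W_{k+1}=W_k$, all agents wait. Otherwise $t\notin W_k$, and $W_{k+1}=U\setminus\{c\}$ for some $c\in W_k$. Take a simple path from $c$ to $t$ in $G[U]$, and advance each agent on it by one edge. These agents move in the same direction towards an empty vertex, so there is no conflict. The occupied set becomes $W_{k+1}$. ∎

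## 6 Conclusion and discussion

PULL is complete because its moves enter empty vertices, it never deletes a cut vertex, and its first call secures a set of higher potential.

**Which choices matter?** Lemmas 1 and 2 never use the preference in line 10, or the fact that the path in line 11 is shortest. They also hold if any calls after the first are skipped. Theorem 3 therefore remains true for any choice of $c\in C$, any simple path from $c$ to $t$ in $G[F]$, and any positive limit on the number of calls per step.

**Plan quality.** The sliding window shifts at most one path per step. It matches the worst-case bound of PULL, but it lacks the parallel pulls to which Suzuki and Okumura attribute their good empirical makespans.

## References

- Atilano, A.; Bejos, S.; and Rubio-Montiel, C. 2020. Motions of a connected subgraph representing a swarm of robots inside a graph of work stations. arXiv:2005.06592.
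- Elbassioni, K. 2015. A polynomial delay algorithm for generating connected induced subgraphs of a given cardinality. *Journal of Graph Algorithms and Applications* 19(1): 273–280. arXiv:1411.2262.
- Fekete, S. P.; Keldenich, P.; Kosfeld, R.; Rieck, C.; and Scheffer, C. 2023. Connected coordinated motion planning with bounded stretch. *Autonomous Agents and Multi-Agent Systems* 37(2).
- Hopcroft, J.; and Tarjan, R. 1973. Algorithm 447: Efficient algorithms for graph manipulation. *Communications of the ACM* 16(6): 372–378.
- Kornhauser, D.; Miller, G.; and Spirakis, P. 1984. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. In *Proceedings of FOCS*, 241–250.
- Sleator, D. D.; and Tarjan, R. E. 1985. Amortized efficiency of list update and paging rules. *Communications of the ACM* 28(2): 202–208.
- Suzuki, T.; and Okumura, K. 2026a. Polynomial-time configuration generator for connected unlabeled multi-agent pathfinding. In *Proceedings of ICAPS*, 323–331. Statement and figure numbers refer to arXiv:2510.19567.
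- Suzuki, T.; and Okumura, K. 2026b. Even loose proximity constraints make makespan-optimal unlabeled multi-agent pathfinding hard. arXiv:2611.21277.
- Yu, J.; and LaValle, S. M. 2013. Multi-agent path planning and network flow. In *Algorithmic Foundations of Robotics X*, 157–173.
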